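# Lift-and-Project Ranks in the Weighted Rectangles Partitioning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear relaxation of the weighted rectangles partitioning problem (WRP) is integral on balanced fields. We ask how many rounds of lift-and-project make it integral on other fields. On the fully active $p\times q$ field with $p\le q$, one Lovász–Schrijver round suffices if $p\le2$. For $p\ge3$, both the linear and the semidefinite operator need $\Theta(p\log(2q/p))$ rounds. On fields composed of aligned $40\times40$ blocks, these two ranks are within a constant factor of the treedepth of the pixel graph. On every field, the Sherali–Adams and Lasserre ranks equal the treewidth up to a constant factor and an additive constant.

*Keywords:* partition problem, integer programming, lift-and-project, treewidth, treedepth

*MSC:* 90C10, 90C22, 90C57

## 1. Introduction

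Some pixels of a board are active, and they are to be divided into rectangles of maximum total weight. Deuker and Friedrich [4] identified the boards on which the constraint matrix of this problem is balanced, so that its linear relaxation is exact. Three constellations must be absent: an active $2\times3$ or $3\times2$ rectangle, two active $2\times2$ squares sharing exactly one pixel, and an active cycle around an inactive pixel.

These conditions are restrictive. A standard way to reach more boards is to strengthen the relaxation by a fixed number of lift-and-project rounds. We determine how far this leads. One round of the linear Lovász–Schrijver operator handles every board with two rows. With three rows, no fixed number of rounds suffices, even for the semidefinite operator. The Sherali–Adams hierarchy, in contrast, is exact on three rows at its third level.

### 1.1. Problem Definition

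A *field* is a finite set $B\subset\mathbb Z^2$ of active pixels. Let $R$ be the set of axis-parallel rectangles of pixels contained in $B$.

**Definition 1.** Given $B$ and weights $w\in\mathbb R^R$, WRP asks for a partition of $B$ into members of $R$ of maximum total weight.

Weights may depend on both the shape and the position of a rectangle. The *pixel graph* $G(B)$ joins pixels that share a side, and $\operatorname{tw}(B)$ denotes its treewidth. Its treedepth $\operatorname{td}(B)$ is $0$ for the empty field, the maximum over the components for a disconnected field, and $1+\min_b\operatorname{td}(B-b)$ otherwise. The field $kA$ arises from a field $A$ by replacing every pixel with a $k\times k$ block. Logarithms have base 2.

### 1.2. Related Research

The hierarchies we study are due to Lovász and Schrijver [11], Sherali and Adams [15], and Lasserre [8]; see [9] for a comparison. We know of no earlier rank bounds for WRP beyond the balanced case [4].

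Bienstock and Ozbay [2] bound Sherali–Adams ranks by treewidth. Our upper bound applies the same principle to the pixel graph, since the conflict graph of the rectangles has large cliques even for a single row. For the linear Lovász–Schrijver operator, stable set instances of bounded treewidth and logarithmic rank go back to Lipták and Tunçel [10]; see also [2]. Lower bounds for the semidefinite operator include those for matchings in complete graphs [16] and for stable sets [1]. Section 3 shares with these works the idea of certifying a point just outside the integer hull.

Section 4 uses Fisher's triangle gadget [5], the functional of Grigoriev [7] and Schoenebeck [13] for parity equations, and the havens of Seymour and Thomas [14]. Semidefinite Lovász–Schrijver bounds for parity equations on expanders appear in [3]. Pursuit games characterize the resolution width and depth of such equations [6]. Our contributions are the three-row construction, the treedepth lower bound for the semidefinite operator, and the embedding of parity equations into every field of large treewidth.

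### 1.3. Structure of this Work

Section 2 defines the ranks and proves the upper bounds. Section 3 treats three rows. Section 4 proves the lower bounds in terms of treewidth (Theorem 11) and treedepth (Theorem 12). Section 5 combines these results to determine the Lovász–Schrijver ranks of all fully active fields up to a constant factor (Theorem 13). Section 6 lists open questions.

## 2. Strengthening the Relaxation

### 2.1. IP Formulation and Hierarchies

The partitions of $B$ are the integer points of

$$P(B)=\Big\{x\in\mathbb R^R_{\ge0}:\ \sum_{r\ni b}x_r=1\ \ \forall\, b\in B\Big\}.\tag{1}$$

Let $P_I(B)$ be their convex hull. We write $\hat x=(1,x)$, and $\hat Q$ for the cone generated by the vectors $\hat x$ with $x\in Q$.

For a convex set $Q\subseteq P(B)$, a point $x$ belongs to $N(Q)$ if there is a symmetric matrix $Y$, indexed by $\{0\}\cup R$, with

$$Ye_0=\operatorname{diag}Y=\hat x,\qquad Ye_r,\ Y(e_0-e_r)\in\hat Q\quad\forall\, r\in R.$$

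It belongs to $N_+(Q)$ if $Y$ can also be chosen positive semidefinite. If all columns of a symmetric $Y$ satisfy the homogenized equations of (1), then

$$Ye_0=\sum_{r\ni b}Ye_r\qquad\forall\, b\in B.\tag{2}$$

In that case the conditions on $Y(e_0-e_r)$ follow from those on $Ye_r$, so we will not check them separately.

The other two hierarchies consist of points $(L(x_r))_{r\in R}$. Here $L$ is a linear functional on polynomials modulo $x_r^2=x_r$, with $L(1)=1$.

- At *Sherali–Adams level $t$*, $L$ vanishes on the product of any equation of (1) with a polynomial of degree at most $t$. It is nonnegative on products of at most $t+1$ factors $x_r$ or $1-x_r$.
- At *Lasserre level $t$*, $L$ vanishes on the product of any equation with a polynomial of degree at most $2t+1$. It satisfies $L(f^2)\ge0$ whenever $\deg f\le t+1$.

**Definition 2.** The ranks $\rho_N(B)$ and $\rho_+(B)$ are the least numbers of applications of $N$ and $N_+$ that turn $P(B)$ into $P_I(B)$. The ranks $\rho_{SA}(B)$ and $\rho_L(B)$ are the least Sherali–Adams and Lasserre levels that equal $P_I(B)$.

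Clearly $\rho_+\le\rho_N$. Also $\rho_L\le\rho_{SA}$, because a product of factors $x_r$ and $1-x_r$ is its own square.

### 2.2. Upper Bounds

We first record a standard property of the operators.

**Lemma 3.** *Fix some disjoint rectangles in $B$, and let $B'$ be the uncovered field. Identify $P(B')$ with the face $F$ of $P(B)$ on which these rectangles have value 1. Then $N^k(P(B))\cap F=N^k(P(B'))$, and likewise for $N_+$. In particular, $\rho_N$ and $\rho_+$ do not increase on passing to a subfield.*

*Proof.* We use induction on $k$. A matrix for $B'$ extends to $B$ by copying row and column $0$ for the fixed rectangles and adding zeros elsewhere. Conversely, if $Y$ certifies a point of $F$, then (2) forces all its columns into $\hat F$, and we take a principal submatrix. Both operations preserve positive semidefiniteness. For the last statement, fix single pixels. □

**Theorem 4.** *Every nonempty field satisfies $\rho_N(B)\le\operatorname{td}(B)$ and $\rho_{SA}(B)\le\operatorname{tw}(B)$. If $B$ lies in two rows, then $\rho_N(B)\le1$.*

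*Proof.* Fix a pixel $b$. By (2), a point of $N^{k+1}(P(B))$ is a convex combination of points of $N^k(P(B))$ in which some rectangle containing $b$ has value 1. Lemma 3 gives $\rho_N(B)\le1+\rho_N(B-b)$. The rank of a disconnected field is at most the largest rank of a component, since certificates restrict to components and $P_I(B)$ is a product. This proves the first bound.

For the other two, label each pixel with a rectangle containing it. Since rectangles are connected, a labeling describes a partition exactly when all pairs of adjacent pixels satisfy the following condition.

(∗) If the label of one pixel contains the other pixel, then the two labels agree.

We also use the gluing principle: distributions on the bags of a tree decomposition that agree on their intersections are marginals of a single distribution.

Let $L$ be of Sherali–Adams level $\operatorname{tw}(B)$. On a bag $X$ of an optimal tree decomposition, give the labeling $(r_b)_{b\in X}$ probability $L(\prod_b x_{r_b})$. The equations make these distributions consistent. Suppose $G(B)$ has an edge, so that the level is positive. Multiplying the equation of a pixel of $r$ by $x_r$ shows that $L(x_rx_s)=0$ for distinct overlapping $r,s$. Hence (∗) holds, and gluing gives a random partition with marginals $L(x_r)$.

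For two rows, we may assume by Lemma 3 that $B$ is a fully active $2\times q$ field. Number its pixels $b_1,b_2,\dots$ column by column, top pixel first. Let $Y$ certify $x\in N(P(B))$. The entries $Y_{rs}$ with $r\ni b_i$ and $s\ni b_{i+1}$ form a joint distribution of two labels, which are always equal or disjoint.

Given the label $s$ of $b_i$, the normalized column $Ye_s$ is a point of $P(B)$ and gives the conditional laws of the labels of $b_{i-1}$ and $b_{i+1}$. These two pixels are adjacent. A rectangle containing both has the same probability under both laws. Couple such rectangles identically and the remaining labels arbitrarily. This yields distributions on consecutive triples that satisfy (∗) and agree on consecutive pairs. Gluing them shows $x\in P_I(B)$. □

## 3. Fields with Three Rows

We let each row carry one bit. A *state* is a vector in $\{0,1\}^3$, called even or odd according to its sum. Three facts drive the construction.

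1. The four even states are affinely independent, as are the four odd states. So a function on either class extends uniquely to an affine function on $\mathbb R^3$.
2. Any two even states agree in some coordinate.
3. A polynomial of degree at most two has the same average over both classes.

Fix an even state $\sigma$, an odd state $\tau$, and $n\ge4$. The field $S_n(\sigma,\tau)$ has three rows and columns $0,\dots,66n$. Pixel $(i,0)$ is active if and only if $\sigma_i=0$, and pixel $(i,66n)$ if and only if $\tau_i=1$. All other pixels are active. We call column $66j$ *joint $j$*. A state at a joint records which of its pixels are covered from the left.

Given states $\omega,\omega'$ at joints $j-1$ and $j$, *cell $j$* must cover, in row $i$, the columns from $66(j-1)+\omega_i$ to $66j-1+\omega'_i$. We allow two ways of doing so.

- The *row move* $t_j(\omega,\omega')$ uses these three intervals as rectangles. An interval with $\omega_i\ne\omega_i'$ is a *flip*.
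- A *column move* exists for each of the 32 pairs $(\omega,\omega')$ of equal parity. Give these pairs distinct offsets $\ell\in\{2,4,\dots,64\}$. The move uses the $3\times1$ rectangle in column $66(j-1)+\ell$ and the six intervals that remain.

A rectangle is *listed* if it occurs in a move. A *walk* is a sequence of moves in consecutive cells with matching states. We identify moves and walks with their incidence vectors.

Every partition of $S_n(\sigma,\tau)$ into listed rectangles is a walk from $\sigma$ to $\tau$. Indeed, within a cell, any listed rectangle that ends at offset $\ell-1$ or $\ell$, or starts at offset $\ell$ or $\ell+1$, belongs to the column move with offset $\ell$. The seven rectangles of that move therefore occur together or not at all. A cell without a column move is covered by a row move.

Moves without flips preserve parity, so every walk from $\sigma$ to $\tau$ contains a flip. Let $\mathcal G$ be the set of such walks with exactly one flip.

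**Definition 5.** A *splice* at joint $j$, where $2\le j\le n-2$, is a vector $u+u'$ of the following form. The vector $u$ is an affine combination of flip-free walks from $\sigma$ at joint $0$ to joint $j$. The vector $u'$ is an affine combination of flip-free walks from joint $j$ to $\tau$ at joint $n$. The two corresponding affine combinations of states at joint $j$ are equal.

A splice satisfies the equations of (1) and vanishes on all flips. It may have negative entries.

**Lemma 6.** *The difference of any two splices of $S_n(\sigma,\tau)$ is a linear combination of differences of members of $\mathcal G$.*

*Proof.* Let $\varphi$ be a linear functional that is constant on $\mathcal G$. We show that it is constant on splices.

Let $1\le j\le n-2$ and let $\omega$ be even. Flip-free walks from $\sigma$ to $\omega$ at joint $j$ exist. They can all be completed to members of $\mathcal G$ by one common continuation: a row move with one flip, followed by column moves. Hence they have a common value $a_j(\omega)$ under $\varphi$. Symmetrically, for $2\le j\le n-1$ and odd $\omega$, all flip-free walks from $\omega$ at joint $j$ to $\tau$ have a common value $b_j(\omega)$. Extend $a_j$ and $b_j$ affinely to $\mathbb R^3$.

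The function $d_j(\omega)=\varphi(t_j(\omega,\omega))$ is a sum over the three rows, so it is affine. Adding a flip-free row move to a walk gives

$$a_{j+1}=a_j+d_{j+1},\qquad b_j=d_{j+1}+b_{j+1}$$

whenever the terms are defined. Each identity holds on one parity class and therefore everywhere. Thus $f=a_j+b_j$ is independent of $j$ for $2\le j\le n-2$. The value of a splice is $f$ evaluated at its combined state, so it remains to show that $f$ is constant.

Let $\omega$ be even, and obtain $\omega'$ by changing bit $i$. A member of $\mathcal G$ that uses $t_3(\omega,\omega')$ has value

$$a_2(\omega)+\varphi(t_3(\omega,\omega'))+b_3(\omega')=f(\omega)+\big[\varphi(t_3(\omega,\omega'))-d_3(\omega)\big]+\big[b_3(\omega')-b_3(\omega)\big].$$

Both brackets depend only on $i$ and $\omega_i$. So $f$ takes equal values on even states that share a coordinate. By facts 1 and 2, it is constant. □

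**Theorem 7.** *A field containing an active $3\times q$ rectangle has $\rho_+\ge\log q-9$.*

*Proof.* We prove the following claim by induction on $k\ge0$.

*Let $n=2^{k+2}$, let $\sigma$ be even and $\tau$ odd, and let $z$ be a splice of $S_n(\sigma,\tau)$. Then there are numbers $\lambda_g\ge0$ such that $\hat z+\sum_{g\in\mathcal G}\lambda_g\hat g$ lies in the cone over $N_+^k(P(S_n(\sigma,\tau)))$.*

For given $\sigma$ and $\tau$, it suffices to treat one splice $z$. By Lemma 6, any other splice $z'$ satisfies $\hat z'+\sum\alpha_g\hat g=\hat z+\sum\beta_g\hat g$ for some $\alpha,\beta\ge0$, and every $\hat g$ lies in the cone.

For $k=0$, average four flip-free walks ending in the four even states at joint 2. Add the average of four flip-free walks starting in the four odd states there. This splice is nonnegative, so it satisfies (1).

Now assume the claim for $n$ cells and consider $S_{2n}(\sigma,\tau)$. For each even $\omega$, choose a flip-free walk $u(\omega)$ from $\sigma$ to $\omega$ at joint $n-2$. For each odd $\omega$, choose a flip-free walk $u'(\omega)$ from $\omega$ at joint $n+2$ to $\tau$. Extend $u$ and $u'$ affinely, and put

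$$z(\omega)=u(\omega)+\sum_{j=n-1}^{n+2}t_j(\omega,\omega)+u'(\omega).$$

This vector is affine in $\omega$, and its two halves have the following form.

| State $\omega$ | Cells $1,\dots,n$ | Cells $n+1,\dots,2n$ |
|---|---|---|
| even | flip-free walk from $\sigma$ to $\omega$ | splice of $S_n(\omega,\tau)$ |
| odd | splice of $S_n(\sigma,\omega)$ | flip-free walk from $\omega$ to $\tau$ |

By fact 3, one matrix has two expressions:

$$\Delta=\frac14\sum_{\omega\text{ even}}\hat z(\omega)\hat z(\omega)^{\top}=\frac14\sum_{\omega\text{ odd}}\hat z(\omega)\hat z(\omega)^{\top}.$$

Let $Y=\Delta+\lambda\sum_{g\in\mathcal G}\hat g\hat g^{\top}$ with $\lambda>0$, where $\mathcal G$ now refers to $S_{2n}(\sigma,\tau)$. This matrix is positive semidefinite, and its columns satisfy the homogenized equations.

Let $r$ be a listed rectangle in the left half. For even $\omega$ we have $z(\omega)_r\in\{0,1\}$. The first expression for $\Delta$ therefore gives $Y_{rr}=Y_{0r}$ and

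$$Ye_r=\frac14\sum_{\omega\text{ even},\ z(\omega)_r=1}\hat z(\omega)+\lambda\sum_{g\in\mathcal G,\ g_r=1}\hat g.$$

For each term of the first sum, fix the left half of $z(\omega)$. Apply the induction hypothesis and Lemma 3 to the right half. They show that $\hat z(\omega)$ enters the cone over $N_+^k$ once we add suitable nonnegative multiples of vectors $\hat g$ with the same left half. All these $g$ contain $r$, so the second sum supplies them when $\lambda$ is large.

For $r$ in the right half, the same argument applies with the second expression for $\Delta$. Columns of unlisted rectangles vanish. Hence $Ye_0$ lies in the cone over $N_+^{k+1}$. It equals $\hat z+\lambda\sum_g\hat g$, where $z$ is the average of $z(\omega)$ over the even states. This $z$ is a splice at joint $n+2$, which completes the induction.

After normalization, the point in the claim is supported on listed rectangles and has total flip weight less than 1. It is therefore outside the integer hull. By Lemma 3, $\rho_+\ge k+1$ whenever $q\ge264\cdot2^k+1$, and the stated bound follows. □

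## 4. WRP-induced Parity Systems

### 4.1. Models

Following the terminology of [4], a *step graph* in $B$ has active pixels as vertices. Each edge is an active straight rectangle of two or three pixels and joins its end pixels. The middle pixel of a three-pixel edge must be neither a vertex nor part of another edge.

Let $\Gamma$ consist of two triangles and a path of length two from a corner of one to a corner of the other. The remaining four corners are its *ports*. Deleting any odd set of ports leaves a graph with a perfect matching. Indeed, one triangle becomes an edge. In the other, the two ports are both deleted or are matched together, and the third corner is matched to the midpoint of the path.

**Definition 8.** A *model* of a connected graph $T$ is a step graph with an odd number of vertices, obtained as follows. Take a copy of $\Gamma$ for every vertex of $T$, and replace each of its edges by a path of odd length. For every edge of $T$, join ports of the two corresponding copies by a new path, using each port at most once.

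**Lemma 9.** *(a) If $A$ is a connected field with two vertically adjacent pixels, then $8A$ contains a model of $G(A)$.*

*(b) If $\operatorname{tw}(B)\ge288g$ and $g\ge2$, then $B$ contains a model of the $g\times g$ grid.*

*Proof.* (a) Number the rows and columns of each block by $0,\dots,7$. The first triangle has corners $(0,0)$, $(1,0)$ and $(1,2)$. Its sides are the edge from $(0,0)$ to $(1,0)$, the three-pixel edge from $(1,0)$ to $(1,2)$, and the path $(0,0),(0,1),(0,2),(1,2)$. The second triangle is its mirror image in column 3. Join the two by the path $(1,2),(1,3),(1,4)$.

Link a block to its right neighbor by the path $(0,6),(0,7),(1,7),(1,8)$. Link it to its lower neighbor by going from $(1,6)$ to $(2,6)$, along row 2 to $(2,0)$, and down column 0 to $(8,0)$. If the number of vertices is even, merge two consecutive collinear edges of one such downward link.

(b) Let $M_0$ be the unsubdivided graph underlying the model in (a) for the $g\times g$ grid. Obtain $H$ by inserting a diamond into every edge. That is, replace $uv$ by the edges $us,sa,sa',aa',at,a't,tv$ on new vertices $s,a,a',t$.

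By (a), the $8g\times8g$ grid contains a subdivision of $M_0$. Stretch it by a factor of six. The middle three vertices of a stretched edge, together with their upper or right neighbors, form a subdivided diamond. These diamonds are disjoint. Thus $H$ is a minor of the $48g\times48g$ grid.

A planar graph without an $h\times h$ grid minor has treewidth less than $6h$ [12]. So $H$ is a minor of $G(B)$. Since $H$ has maximum degree three, $G(B)$ contains a subdivision of $H$.

In each subdivided diamond, two of the three neighbors of the pixel $a$ lie on opposite sides of it. One of the routes $sat$, $saa't$, $sa'at$ passes through both. Keep this route. We may then merge its two edges at $a$ or leave them separate. The path representing each edge of $M_0$ can thus be given either parity. Choose odd lengths inside the copies of $\Gamma$, and use one linking path to make the number of vertices odd. □

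Let $M$ be a model of $T$. Assign the inner vertices of each linking path to one of its two ends. This partitions $V(M)$ into sets $V_v$, $v\in V(T)$, and the edges of $M$ between these sets correspond to the edges of $T$. Write $\delta(U)$ for the edges of $T$ with exactly one end in $U$, and consider the system

$$\sum_{e\in\delta(v)}y_e\equiv c_v\pmod 2\qquad\forall\, v\in V(T),\tag{3}$$

with *charges* $c_v=|V_v|$.

Suppose the bits on $\delta(v)$ satisfy the equation at $v$. Then the edges with $y_e=1$ extend, by edges inside $V_v$, to a matching that covers $V_v$. Indeed, alternating along the linking paths covers an odd number of ports, and the property of $\Gamma$ does the rest. Fix one extension for each such choice of bits.

We now assign to every rectangle $r$ a $0/1$ function $\xi_r(y)$ that depends only on the bits at one vertex $v(r)$.

- An edge of $M$ between two sets $V_v$ gets its bit $y_e$.
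- An edge inside $V_v$ gets its indicator in the fixed extension, or 0 if the equation at $v$ fails.
- The middle pixel of a three-pixel edge $r$, as a $1\times1$ rectangle, gets $1-\xi_r$.
- A pixel in no edge of $M$, as a $1\times1$ rectangle, gets 1.
- Every other rectangle is *unused* and gets 0.

After this substitution, each equation of (1) involves only the bits at one vertex, and it holds whenever (3) holds there. No point of $P_I(B)$ vanishes on all unused rectangles, since a partition avoiding them would contain a perfect matching of $M$.

### 4.2. Havens

A *$k$-haven* of a graph $T$ assigns to each set $X$ of at most $k$ vertices a component $\beta(X)$ of $T-X$, such that $\beta(X')\subseteq\beta(X)$ whenever $X\subseteq X'$. A function of $y$ is *covered* by $X$ if it depends only on edges incident with $X$. It is *$k$-local* if some set of at most $k$ vertices covers it.

**Lemma 10.** *Consider a system (3) with arbitrary charges on a graph $T$ with a $4h$-haven $\beta$. Assume that all components of $T$ other than $\beta(\emptyset)$ have even total charge. Let $\mu_X$ be the uniform distribution on the solutions of the equations outside $\beta(X)$.*

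*Then there is a linear functional $\tilde E$ on the span of the $2h$-local functions with $\tilde Ef=E_{\mu_X}f$ whenever $X$ covers $f$ and $|X|\le2h$. Moreover, $\tilde Ef^2\ge0$ for every $f$ in the span of the $h$-local functions.*

*Proof.* A set $U$ outside $\beta(X)$ with $\delta(U)=\emptyset$ is a union of components of even charge. So the equations outside $\beta(X)$ are solvable.

For an edge set $S$, put $\chi_S=(-1)^{\sum_{e\in S}y_e}$. Under $\mu_X$, this function is the constant $(-1)^{c(U)}$ if $S=\delta(U)$ for some $U$ disjoint from $\beta(X)$. Otherwise it has mean zero.

Suppose that $X$ covers $\chi_S$ and $X\subseteq X'$. If $S=\delta(U)$, the connected set $\beta(X)$ lies entirely inside or entirely outside $U$. Hence $U$ avoids $\beta(X)$ exactly when it avoids $\beta(X')$, and the means under $\mu_X$ and $\mu_{X'}$ agree. Any two covers of size at most $2h$ can be compared through their union. This defines $\tilde E\chi_S$, and Fourier expansion gives the first assertion.

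For any three $h$-local functions $\chi_S,\chi_{S'},\chi_{S''}$, the pairwise products can be evaluated under a single $\mu_X$. Each product is then constant or has mean zero. Thus $\tilde E[\chi_S\chi_{S'}]\ne0$ is an equivalence relation, and within a class the signs multiply consistently. The matrix of these values is block diagonal with blocks of the form $\epsilon\epsilon^\top$, so it is positive semidefinite. □

### 4.3. Lower Bounds

**Theorem 11.** *Every nonempty field satisfies*

$$\frac{\operatorname{tw}(B)}{1152}-2\le\rho_L(B)\le\rho_{SA}(B)\le\operatorname{tw}(B).$$

*Proof.* Only the first inequality remains to be shown. Put $g=\lfloor\operatorname{tw}(B)/288\rfloor$. We may assume $g\ge5$. By Lemma 9, $B$ contains a model of the $g\times g$ grid. This grid has a $(g-1)$-haven: choose the component that contains the rows and columns avoiding $X$.

If $4(t+1)\le g-1$, apply Lemma 10 with $h=t+1$ and set $L(f)=\tilde E[f(\xi)]$. A monomial of degree at most $2t+1$ times an equation of (1) becomes a $2h$-local function. It vanishes under $\mu_X$ for a cover $X$ that includes the vertex of that equation. So $L$ is of Lasserre level $t$. Its point vanishes on all unused rectangles and lies outside $P_I(B)$. Hence $\rho_L(B)\ge\lfloor(g-1)/4\rfloor$, which implies the bound. □

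That proof uses one haven of large order. For $N_+$, havens of constant order suffice, because we may choose a new one in every round.

**Theorem 12.** *If $B$ contains $40A$, then $\rho_+(B)\ge\operatorname{td}(A)$. If $B=40A$, then*

$$\frac{\operatorname{td}(B)}{1600}\le\rho_+(B)\le\rho_N(B)\le\operatorname{td}(B).$$

*Proof.* Deleting whole blocks shows $\operatorname{td}(40A)\le1600\operatorname{td}(A)$, so it suffices to prove the first statement. We may assume that $A$ is connected. By Lemma 9, $B$ contains a model of $T=G(5A)$. Each pixel of $A$ corresponds to a $5\times5$ *patch* of $T$.

A *position* consists of a set $Z\subseteq V(T)$, values for the edges incident with $Z$, and a nonempty connected subfield $W\subseteq A$. We require three properties.

1. The values satisfy (3) at all vertices of $Z$.
2. The patches of $W$ avoid $Z$.
3. In the remaining system on $T-Z$, every component not containing these patches has even charge.

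Let $X$ be a set of at most four vertices of $T-Z$. Each patch of $W$ has a row and a column avoiding $X$. Two adjacent patches have a common such row or column. All these rows and columns therefore lie in one component $\beta_W(X)$ of $T-Z-X$, and $\beta_W$ is a 4-haven. Lemma 10 with $h=1$ associates with the position a point $x=(\tilde E\xi_r)_{r\in R}$.

We claim that $x\in N_+^k(P(B))$ whenever $\operatorname{td}(W)\ge k+1$. For $k=0$, each constraint of (1) involves a single vertex $v$. It holds by the fixed values if $v\in Z$, and under $\mu_{\{v\}}$ otherwise.

For $k\ge1$, put $\xi_0=1$ and $Y_{rs}=\tilde E[\xi_r\xi_s]$. This matrix is positive semidefinite, and $Ye_0=\operatorname{diag}Y=\hat x$. Fix $r$ and let $v=v(r)$. If $v\in Z$, then $Ye_r$ is $0$ or $\hat x$, and the induction hypothesis applies.

Otherwise, remove from $W$ the pixel whose patch contains $v$, if there is one. Some component $W'$ of the remainder has treedepth at least $k$. Let $\alpha$ be an assignment to the edges at $v$ with positive probability under $\mu_{\{v\}}$. Adding $v$ to $Z$, fixing $\alpha$, and replacing $W$ by $W'$ gives a new position. Its third property holds because $\alpha$ extends to a solution of all equations outside $\beta_W(\{v\})$. Call its point $x^\alpha$.

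For $|X|\le1$, the new haven selects the component $\beta_W(X\cup\{v\})$. The new distribution $\mu_X$ is therefore the old $\mu_{X\cup\{v\}}$ conditioned on $\alpha$. By Lemma 10, the probability of $\alpha$ does not depend on $X$. It follows that

$$Ye_r=\sum_\alpha\Pr(\alpha)\,\xi_r(\alpha)\,\hat x^\alpha.$$

By induction, every $x^\alpha$ lies in $N_+^{k-1}(P(B))$. This proves the claim.

Now take $Z=\emptyset$ and $W=A$. The resulting point survives $\operatorname{td}(A)-1$ rounds. It vanishes on all unused rectangles, so it lies outside $P_I(B)$. □

## 5. Fully Active Fields

**Theorem 13.** *Let $B$ be the fully active $p\times q$ field with $p\le q$. Then both $\rho_N(B)$ and $\rho_+(B)$ are*

- *equal to $0$ if $p=1$ or $q=2$,*
- *equal to $1$ if $p=2$ and $q\ge3$,*
- *$\Theta(p\log(2q/p))$, with absolute constants, if $p\ge3$.*

*Proof.* In the first case the field is balanced, so $P(B)$ is integral [4, Theorem 8].

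In all other cases $B$ contains a $2\times3$ rectangle. Give value $1/2$ to its two outer columns, its top row, its top middle pixel, and the two dominoes of its bottom row. This point satisfies (1) on the rectangle, but no partition uses only these six pieces. By Lemma 3, $\rho_+(B)\ge1$. Together with Theorem 4, this settles the second case.

Let $p\ge3$. Deleting middle columns in $\lceil\log(q/p)\rceil$ stages leaves pieces of width at most $p$. Repeatedly deleting a middle row and a middle column then adds depth at most $2p+p+\dots\le4p$. Theorem 4 gives $\rho_N(B)\le p\lceil\log(q/p)\rceil+4p$.

For $p<120$, Theorem 7 gives $\rho_+(B)\ge\max\{1,\log q-9\}\ge(\log q)/10$, which is the required order.

For $p\ge120$, the field contains $40A$, where $A$ is the fully active $a\times b$ field with $a=\lfloor p/40\rfloor\ge3$ and $b=\lfloor q/40\rfloor$. Put $m=\lfloor(a-1)/2\rfloor$. By Theorem 12, it suffices to show that

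$$\operatorname{td}(A)\ge m\big(\lfloor\log(b/a)\rfloor+1\big).$$

As pixels are deleted one at a time, we follow a nested sequence of nonempty components. Maintain a window of at least $a$ consecutive columns that contains fewer than $a$ deleted pixels. Its intact rows and columns lie in one component, and we follow that component.

Start with all of $A$, and proceed in phases of $m$ deletions. A phase begins with at most $m$ deleted pixels in the window, so it ends with at most $2m<a$. Then pass to a half of the window containing at most $m$ of them. An intact column of the new window was also intact in the old one, so the components are nested. The width stays at least $a$ for $\lfloor\log(b/a)\rfloor+1$ phases, which proves the inequality. □

## 6. Conclusion and Future Work

A fixed Sherali–Adams or Lasserre level is exact on a class of fields if and only if the class has bounded treewidth. The Lovász–Schrijver operators stop much earlier. They resolve two rows in one round, but need $\Theta(\log q)$ rounds on the fully active $3\times q$ field, where the Sherali–Adams rank is at most 3. On fully active fields, the semidefinite constraint saves at most a constant factor.

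We have not determined the Lovász–Schrijver ranks of arbitrary thin fields. Treedepth alone cannot describe them, since a fully active two-row field has logarithmic treedepth and rank at most one. A list of forbidden constellations for bounded rank would be a natural counterpart to the characterization in [4]. Our lower bounds also concern exactness only, and the rate at which the integrality gap decreases from round to round remains open.

## References

[1] Au, Y. H., Tunçel, L., 2023. Stable set polytopes with high lift-and-project ranks for the Lovász–Schrijver SDP operator. arXiv preprint.

[2] Bienstock, D., Ozbay, N., 2004. Tree-width and the Sherali–Adams operator. Discrete Optimization 1, 13–21.

[3] Buresh-Oppenheim, J., Galesi, N., Hoory, S., Magen, A., Pitassi, T., 2006. Rank bounds and integrality gaps for cutting planes procedures. Theory of Computing 2, 65–90.

[4] Deuker, P., Friedrich, U. Balancedness in the weighted rectangles partitioning problem. Preprint. Later versions titled Recognizing integrality of weighted rectangles partitions.
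URL `https://optimization-online.org/2021/11/8703/`

[5] Fisher, M. E., 1966. On the dimer solution of planar Ising models. Journal of Mathematical Physics 7, 1776–1781.

[6] Galesi, N., Talebanfard, N., Torán, J., 2020. Cops-robber games and the resolution of Tseitin formulas. ACM Transactions on Computation Theory 12 (2).

[7] Grigoriev, D., 2001. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoretical Computer Science 259, 613–622.

[8] Lasserre, J. B., 2001. An explicit exact SDP relaxation for nonlinear 0-1 programs. In: Proceedings of IPCO, pp. 293–303.

[9] Laurent, M., 2003. A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0-1 programming. Mathematics of Operations Research 28, 470–496.

[10] Lipták, L., Tunçel, L., 2003. The stable set problem and the lift-and-project ranks of graphs. Mathematical Programming 98, 319–353.

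[11] Lovász, L., Schrijver, A., 1991. Cones of matrices and set-functions and 0-1 optimization. SIAM Journal on Optimization 1, 166–190.

[12] Robertson, N., Seymour, P., Thomas, R., 1994. Quickly excluding a planar graph. Journal of Combinatorial Theory, Series B 62, 323–348.

[13] Schoenebeck, G., 2008. Linear level Lasserre lower bounds for certain k-CSPs. In: Proceedings of FOCS, pp. 593–602.

[14] Seymour, P. D., Thomas, R., 1993. Graph searching and a min-max theorem for tree-width. Journal of Combinatorial Theory, Series B 58, 22–33.

[15] Sherali, H. D., Adams, W. P., 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM Journal on Discrete Mathematics 3, 411–430.

[16] Stephen, T., Tunçel, L., 1999. On a representation of the matching polytope via semidefinite liftings. Mathematics of Operations Research 24, 1–7.
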